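\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lcr}{\mathcal{L}}
\newcommand{\Bcr}{\mathcal{B}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The inverse problem for the stationary search cost distribution driven by a subordinator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinitely many items are kept in a list under the Move-to-Front rule. They are requested with probabilities equal to the normalized jumps of a driftless subordinator with infinite activity. We ask whether the stationary search cost distribution, averaged over these probabilities, determines the subordinator up to scale. We prove that it does, among all such subordinators, whenever the Laplace exponent satisfies $-\psi''\le(\psi')^2$, and that the constant one in this inequality cannot be increased. For the generalized gamma process with index $\gamma\in(0,1)$ and mass $\theta>0$ we find the exact threshold $\theta_*(\gamma)$ for local identifiability, in terms of the complex zeros of the incomplete gamma function. Below it, the L\'evy measure can be deformed without changing the search cost distribution. A geometric search cost with mean $\theta$ characterizes the Dirichlet process in this class if $\theta\ge1$, but not if $\theta$ is small. Finally, every mixture of non-degenerate geometric laws is the search cost distribution of a subordinator. This covers the search cost of the Pitman--Yor process.
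\end{abstract}

\section{Introduction}

Under the Move-to-Front (MtF) rule, the items of a list are requested independently, and each requested item is put in the first position. The search cost $S$ is the number of items that precede the requested one. Its stationary distribution is the basic measure of performance of the rule, and $\P[S\ge k]$ is the miss probability of a least-recently-used cache of size $k$. See \cite{donnelly}, \cite{fh} and \cite{jel}. \cite{kingman} proposed to model the request probabilities by normalizing a subordinator, and he found the mean search cost in the gamma and stable cases. \cite{lp} obtained the mean for a general subordinator, and \cite{llp} obtained all the moments in the stable case. \cite{kll} then expressed the whole distribution in terms of the Laplace exponent, and applied their formula to the generalized gamma and Pitman--Yor processes.

These results lead from the model to the search cost. Anyone who wishes to choose a model from a miss curve has to go in the opposite direction, and needs to know whether there is a solution and whether it is unique. The same questions arise for the normalized random measures of Bayesian nonparametrics (\citealp{rlp}; \citealp{lmp}). Indeed, $\P[S=k]$ is the expectation of the $(k+1)$-th weight in size-biased order, so we are asking what the expected stick-breaking weights say about the prior. The classical characterizations of the Dirichlet and Pitman--Yor processes through size-biased sampling use the joint law of the weights; see \cite{ppy} and \cite{pitman96}. Here only their means are given. The closest inversion known to us concerns $n$ i.i.d.\ weights with finite mean. For these, the limit law of the search cost divided by $n$, found by \cite{bhp}, gives back the Laplace transform of the weights, up to scale, by a quadrature. That formula rests on a law of large numbers. With a subordinator the total weight stays random, and one is faced with a nonlinear integral equation. We are not aware of previous work on it.

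This paper studies that equation for driftless subordinators with infinite activity. Our first result is a criterion under which the search cost distribution identifies a subordinator up to scale, with no further assumption on its competitors. The criterion holds if the Laplace exponent satisfies $-\psi''\le(\psi')^2$. It also holds for the generalized gamma process with index $\gamma$ and mass $\theta$ whenever $\theta+2\gamma\ge1$. Our second result is that every mixture of non-degenerate geometric laws is the search cost distribution of a subordinator. Both proofs reduce the equation to a Schr\"odinger system, that is, to the problem of rescaling a positive kernel so that it has given marginals.

Our third result is that uniqueness can fail, even for the standard examples. For $\gamma\in(0,1)$ and $\theta>0$ we determine a threshold $\theta_*(\gamma)$. Below it, the generalized gamma process belongs to a two-parameter family of subordinators with exactly the same search cost distribution. Above it, no other L\'evy density that is uniformly close in ratio gives that distribution. The threshold tends to one as $\gamma\to0$, and so the constant in $-\psi''\le(\psi')^2$ is the best possible. For the Dirichlet process we show that there is a critical mass $\theta_c\in(0,1]$ above which it is identifiable, and below which it is not.

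\subsubsection*{Outline of the paper}

Section 2 derives the integral equation and recalls the results we need. Section 3 contains the uniqueness and existence theorems. Section 4 deals with the generalized gamma process, and Section 5 with the Dirichlet and Pitman--Yor processes.

\section{The search cost distribution and the profile of a subordinator}

Let $\Lcr$ be the set of measures $\nu$ on $(0,\infty)$ with infinite total mass and $\int\min\{1,y\}\,\nu(\ddr y)<\infty$. For $\nu\in\Lcr$, let $\xi=\{\xi_t:t\ge0\}$ be the subordinator with
\[
\E[\edr^{-x\xi_t}]=\edr^{-t\psi(x)},\qquad \psi(x)=\int_0^\infty(1-\edr^{-xy})\,\nu(\ddr y).
\]
The Laplace exponents $\psi$ obtained in this way are the Bernstein functions with $\psi(0+)=0$, $\psi(\infty)=\infty$ and $\psi'(\infty)=0$. We use the basic facts on Bernstein functions and completely monotone functions without further comment; see \cite{ssv}.

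Let $J_1,J_2,\dots$ be the jumps of $\xi$ on $[0,1]$, and request item $i$ with probability $p_i=J_i/\xi_1$. In equilibrium the list is in size-biased order. That is, the items are sorted by increasing values of $E_i/J_i$, where the $E_i$ are independent standard exponential variables. If $R$ is the label of a new request, the stationary search cost is
\[
S=\#\{j: E_j/J_j<E_R/J_R\}.
\]
Its distribution is always understood to be averaged over the jumps. Thus $\P[S=k]=\E[p^*_{k+1}]$ for $k\ge0$, where $(p_k^*)_{k\ge1}$ is the size-biased permutation of $(p_i)$.

Multiplying $\xi$ by a constant has no effect on the $p_i$. We therefore call $\nu$ and $\tilde\nu$ \emph{equivalent} if $\tilde\psi(x)=\psi(\kappa x)$ for some $\kappa>0$. We call $\nu$ \emph{identifiable} if every $\tilde\nu\in\Lcr$ with the same search cost distribution is equivalent to $\nu$.

\begin{thm}[\citealp{kll}]\label{thm:kll}
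For $\nu\in\Lcr$ and $0<z\le1$,
\begin{equation}\label{eq:kll}
\E[z^S]=-\int_0^\infty\!\!\int_0^\infty\psi''(x+y)\,\edr^{-\psi(x)}\,\edr^{-(1-z)[\psi(x+y)-\psi(x)]}\,\ddr x\,\ddr y .
\end{equation}
\end{thm}

In \cite{kll} the formula appears as a limit over finite lists. To verify it for the infinite list, condition on the jumps to get
\[
\E[z^S\mid J]=\frac1{\xi_1}\int_0^\infty\sum_iJ_i^2\edr^{-J_iy}\prod_{j\ne i}\big[z+(1-z)\edr^{-J_jy}\big]\,\ddr y .
\]
Write $1/\xi_1=\int_0^\infty\prod_j\edr^{-xJ_j}\,\ddr x$. The Mecke formula and the Laplace functional of the Poisson process of jumps then give \eqref{eq:kll}.

We define the \emph{profile} $g$ of $\nu$, and an associated weight $w$, by
\[
g(u)=\psi'(\psi^{-1}(u)),\qquad w(u)=\frac{\edr^{-u}}{g(u)},\qquad u>0 .
\]
The profile is smooth and positive, and it decreases to zero. We have $g'\circ\psi=(\log\psi')'$, and $(\log\psi')''$ is the variance of a non-degenerate law. Hence $g''>0$. Since $\psi^{-1}(u)=\int_0^u\ddr v/g(v)$, the profile determines $\nu$, and the positive multiples of $g$ are exactly the profiles of the measures equivalent to $\nu$. The Laplace transform of $w$ is, for real $s>-1$,
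\begin{equation}\label{eq:what}
\hat w(s)=\int_0^\infty\edr^{-su}w(u)\,\ddr u=\int_0^\infty\edr^{-(1+s)\psi(x)}\,\ddr x=\E[1/\xi_{1+s}]\in(0,\infty].
\end{equation}

For a measure $M$ on $[0,\infty)$ and a Borel function $f$, put
\[
(M\star f)(u)=\int f(u+v)\,M(\ddr v).
\]
We identify $w$ with the measure $w(v)\,\ddr v$. If $f\ge0$, Tonelli's theorem gives $M\star(N\star f)=(M*N)\star f$, where $*$ is convolution. In particular, these operations commute.

\begin{lem}\label{lem:T}
The search cost is mixed Poisson, with a parameter $\Lambda$ whose tail is
\begin{equation}\label{eq:T}
T(\lambda):=\P[\Lambda>\lambda]=(w\star g)(\lambda)=\int_0^\infty\edr^{-u}\,\frac{g(u+\lambda)}{g(u)}\,\ddr u,\qquad\lambda\ge0 .
\end{equation}
Two measures in $\Lcr$ have the same search cost distribution if and only if they have the same $T$.
\end{lem}

\begin{proof}
The substitution $u=\psi(x)$, $v=\psi(x+y)$ turns \eqref{eq:kll} into
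\[
\E[z^S]=\iint_{0<u<v}w(u)\,(-g'(v))\,\edr^{-(1-z)(v-u)}\,\ddr u\,\ddr v .
\]
Integrating the probability density $-w(u)g'(v)$ over $\{v-u>\lambda\}$ gives \eqref{eq:T}. The identity $\E[z^S]=\E[\edr^{-(1-z)\Lambda}]$ shows that the laws of $S$ and $\Lambda$ determine each other.
\end{proof}

The inverse problem is to solve \eqref{eq:T} for $g$, under the constraint that $g$ be a profile. The next lemma gives two ways of meeting this constraint.

\begin{lem}\label{lem:profile}
\textup{(i)} A positive completely monotone function that vanishes at infinity is a profile. \textup{(ii)} If $g$ is a profile and $\delta>0$, then $\edr^{-\delta u}g(u)$ is a profile.
\end{lem}

\begin{proof}
Call the function in question $\tilde g$. It is smooth and positive and decreases to zero, so $u\mapsto\int_0^u\ddr v/\tilde g(v)$ is a bijection of $[0,\infty)$. Its inverse $\tilde\psi$ satisfies $\tilde\psi'=\tilde g\circ\tilde\psi$, $\tilde\psi(0)=0$, $\tilde\psi(\infty)=\infty$ and $\tilde\psi'(\infty)=0$. It remains to show that $\tilde\psi'$ is completely monotone.

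We have $-(f\circ\tilde\psi)'=(-\tilde gf')\circ\tilde\psi$. By the usual induction, it is enough to find a class of non-negative smooth functions that contains $\tilde g$ and is stable under $f\mapsto-\tilde gf'$. In case (i), take the completely monotone functions. In case (ii), take the functions $f$ for which $f\circ\psi$ is completely monotone. This class has the required properties because $\edr^{-\delta\psi}$ is completely monotone, $\tilde g\circ\psi=\edr^{-\delta\psi}\psi'$, and $(-\tilde gf')\circ\psi=-\edr^{-\delta\psi}(f\circ\psi)'$.
\end{proof}

Finally, we need a result on Schr\"odinger systems, whose theory goes back to \cite{fortet}, \cite{beurling} and \cite{jamison}. The following is Corollary 2.6 of \cite{gnb}, applied on $\R\times\R$ to a multiple of the continuous positive kernel $\edr^{-|su|}$.

\begin{thm}[\citealp{gnb}]\label{thm:gnb}
Let $\tau$ be a probability measure on $(0,\infty)$. There are Borel functions $\varphi_1,\varphi_2:(0,\infty)\to(0,\infty)$ such that
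\[
\varphi_1(u)\int\edr^{-su}\varphi_2(s)\,\tau(\ddr s)=1,\qquad
\varphi_2(s)\int_0^\infty\edr^{-su}\varphi_1(u)\,\edr^{-u}\,\ddr u=1
\]
for Lebesgue almost every $u$ and $\tau$-almost every $s$. Up to null sets, the only other solutions are $(\kappa\varphi_1,\varphi_2/\kappa)$ with $\kappa>0$.
\end{thm}

\section{Subordinators with a prescribed search cost distribution}

We begin with uniqueness. The assumptions below concern $\nu$ alone, and the competing measure is an arbitrary element of $\Lcr$.

\begin{thm}\label{thm:unique}
Let $\nu\in\Lcr$. Suppose that $\E[1/\xi_{1+s}]<\infty$ for every $s>0$, and that
\begin{equation}\label{eq:criterion}
s\longmapsto\frac{1}{s^2\,\E[1/\xi_{1+s}]}\quad\text{is completely monotone on }(0,\infty).
\end{equation}
Then $\nu$ is identifiable. These assumptions follow from either of the conditions
\begin{align}
-\psi''&\le(\psi')^2&&\text{on }(0,\infty),\label{eq:a}\\
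3(\psi'')^2-\psi'\psi'''&\le-\psi''\,(\psi')^2&&\text{on }(0,\infty).\label{eq:b}
\end{align}
\end{thm}

\begin{proof}
Let $\tilde\nu\in\Lcr$ have profile $\tilde g$, weight $\tilde w$ and the same function $T$. We first construct a single function $H>0$ such that
\begin{equation}\label{eq:H}
w\star H=\tilde g,\qquad\tilde w\star H=g\qquad\text{almost everywhere.}
\end{equation}
By \eqref{eq:what}, \eqref{eq:criterion} and Bernstein's theorem, there is a non-zero measure $V$ on $[0,\infty)$ with Laplace transform $1/(s^2\hat w(s))$. Thus $V*w=\ell$, where $\ell(\ddr v)=v\,\ddr v$. Profiles are convex and decrease to zero, so $\ell\star g''=g$ and $\ell\star\tilde g''=\tilde g$. It follows that
\[
\ell\star(w\star g'')=T=\ell\star(\tilde w\star\tilde g'').
\]
If $f\ge0$ and $\ell\star f$ is finite on $(0,\infty)$, then $f$ is the second distributional derivative of $\ell\star f$. Therefore $w\star g''=\tilde w\star\tilde g''$ almost everywhere. Now set $H=V\star\tilde g''$, which takes values in $(0,\infty]$. Then $w\star H=\ell\star\tilde g''=\tilde g$, and almost everywhere
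\[
\tilde w\star H=V\star(\tilde w\star\tilde g'')=V\star(w\star g'')=\ell\star g''=g .
\]
This proves \eqref{eq:H}.

Since $wg=\tilde w\tilde g=\edr^{-u}$, equation \eqref{eq:H} says that both marginals of
\[
\pi(\ddr u,\ddr v)=w(u)\,H(u+v)\,\tilde w(v)\,\ddr u\,\ddr v
\]
are standard exponential. This is a Schr\"odinger system with a symmetric kernel and equal marginals. We show that its solution must be symmetric. Put $\rho=\tilde w/w$. The equality of the marginals gives $\int[\arctan\rho(v)-\arctan\rho(u)]\,\ddr\pi=0$. Adding this identity to the one obtained by exchanging $u$ and $v$, we find
\[
\iint w(u)w(v)H(u+v)\,[\rho(v)-\rho(u)]\,[\arctan\rho(v)-\arctan\rho(u)]\,\ddr u\,\ddr v=0 .
\]
The integrand is non-negative, and it is positive wherever $\rho(u)\ne\rho(v)$. Hence the continuous function $\rho=g/\tilde g$ is constant, and $\tilde\nu$ is equivalent to $\nu$.

It remains to check the two sufficient conditions. Recall that $s\hat m(s)$ is a Bernstein function whenever $m\ge0$ is non-increasing and integrable near zero. Recall also that the reciprocal of a non-zero Bernstein function is completely monotone.

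We have $(\log w)'\circ\psi=-1-\psi''/(\psi')^2$, so \eqref{eq:a} says that $w$ is non-increasing. It is bounded near zero because $g$ decreases. Hence $s\hat w(s)$ is a Bernstein function, and $s^{-1}\cdot(s\hat w(s))^{-1}$ is completely monotone.

For \eqref{eq:b}, let $X=\psi^{-1}$ and $m(u)=\edr^{-u}X''(u)$. Then
\[
X''\circ\psi=\frac{-\psi''}{(\psi')^3},\qquad X'''\circ\psi=\frac{3(\psi'')^2-\psi'\psi'''}{(\psi')^5}.
\]
So $m>0$, and \eqref{eq:b} says that $m$ is non-increasing. It is integrable near zero because $X'$ is positive and increasing. From $w=\edr^{-u}X'$ we get $(1+s)\hat w(s)=X'(0+)+\hat m(s)$. Hence $s(1+s)\hat w(s)$ is a Bernstein function. Multiplying its reciprocal by $1+1/s$ gives \eqref{eq:criterion}.
\end{proof}

Condition \eqref{eq:a} says that, under every exponential tilt by $\edr^{-x\xi_1}$ with $x>0$, the standard deviation of $\xi_1$ is at most its mean. Building the list from the jumps on $[0,t]$ replaces $\nu$ by $t\nu$. Thus $t\nu$ is identifiable for every $t\ge\sup_x\{-\psi''(x)/\psi'(x)^2\}$.

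This supremum is finite whenever $\xi_1$ has finite variance and $\nu(\ddr y)=k(y)\,\ddr y/y$ with $k$ non-increasing. Indeed, the finite variance bounds the ratio on $(0,1]$. Also, $x\psi'(x)=\int_0^\infty\edr^{-y}k(y/x)\,\ddr y$ is non-decreasing, so for $x\ge1$ the ratio is at most $1/(x\psi'(x))\le1/\psi'(1)$.

We now turn to existence.

\begin{thm}\label{thm:exist}
For every random variable $B$ with values in $(0,1)$, there is $\nu\in\Lcr$ whose search cost satisfies
\begin{equation}\label{eq:mix}
\P[S\ge k]=\E[B^k],\qquad k=0,1,2,\dots
\end{equation}
Up to equivalence, exactly one such $\nu$ has a completely monotone profile. Conversely, every completely monotone profile gives a search cost of the form \eqref{eq:mix}.
\end{thm}

\begin{proof}
Let $\tau$ be the law of $1/B-1$. A Poisson variable whose parameter is exponential with rate $s$ is at least $k$ with probability $(1+s)^{-k}$. So \eqref{eq:mix} is equivalent to $T(\lambda)=\int\edr^{-s\lambda}\,\tau(\ddr s)$.

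A completely monotone profile has the form $g(u)=\int\edr^{-su}\mu(\ddr s)$ for a measure $\mu$ on $(0,\infty)$. For such a profile, \eqref{eq:T} gives $T(\lambda)=\int\edr^{-s\lambda}\hat w(s)\,\mu(\ddr s)$. As $T(0)=1$, this proves the converse statement. It also shows that \eqref{eq:mix} holds if and only if
\begin{equation}\label{eq:tau}
\hat w(s)\,\mu(\ddr s)=\tau(\ddr s).
\end{equation}

Take $\varphi_1,\varphi_2$ from Theorem \ref{thm:gnb}, and let $g$ be the Laplace transform of $\mu=\varphi_2\tau$. Then $g=1/\varphi_1$ almost everywhere, so by monotonicity $g$ is finite on $(0,\infty)$. It vanishes at infinity, and so it is a profile by Lemma \ref{lem:profile}. The second equation in Theorem \ref{thm:gnb} reads $\varphi_2\hat w=1$, which is \eqref{eq:tau}. Finally, any completely monotone profile satisfying \eqref{eq:tau} gives a solution $(1/g,1/\hat w)$ of the system in Theorem \ref{thm:gnb}. It is therefore unique up to a constant factor.
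\end{proof}

Theorem \ref{thm:exist} leaves room for solutions whose profile is not completely monotone. The next two sections show that they occur.

\section{The generalized gamma process}

For $\gamma\in[0,1)$ and $\theta>0$, let
\[
\nu_{\gamma,\theta}(\ddr y)=\frac{\theta}{\Gamma(1-\gamma)}\,y^{-1-\gamma}\edr^{-y}\,\ddr y .
\]
The case $\gamma=0$ gives the Dirichlet process with mass $\theta$. For $\gamma>0$ the measure is equivalent to that of the process NGG$(\gamma,u)$ in \cite{kll}, with $\theta=u^\gamma$. Accordingly, for $\gamma\in(0,1)$ we write $\nu_{\gamma,0}$ for the $\gamma$-stable L\'evy measure with $\psi'(x)=x^{\gamma-1}$.

\begin{cor}\label{cor:gg}
If $\theta+2\gamma\ge1$, then $\nu_{\gamma,\theta}$ is identifiable. This includes the Dirichlet process with $\theta\ge1$, the normalized inverse Gaussian process \textup{(}$\gamma=1/2$\textup{)} with any mass, and the normalized stable process with $\gamma\ge1/2$.
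\end{cor}

\begin{proof}
If $\theta>0$, then $\psi'(x)=\theta(1+x)^{\gamma-1}$ and \eqref{eq:b} reduces to $1-2\gamma\le\theta(1+x)^\gamma$. If $\theta=0$, it reduces to $1-2\gamma\le x^\gamma$.
\end{proof}

For the rest of this section, $\gamma\in(0,1)$ and $\theta>0$. Let $\Gamma(a,z)=\int_z^\infty t^{a-1}\edr^{-t}\,\ddr t$ be the incomplete gamma function, continued analytically to $\Re z>0$. Define
\begin{equation}\label{eq:star}
\theta_*(\gamma)=\gamma\,\sup\Big\{\Big(\Re z-|\Im z|\tan\frac{\pi\gamma}2\Big)^+:\ \Re z>0,\ \Gamma(1/\gamma,z)=0\Big\},
\end{equation}
with $\sup\emptyset=0$. We write $\|\cdot\|$ for the supremum norm.

\begin{thm}\label{thm:gg}
Let $\gamma\in(0,1)$, $\theta>0$ and $\nu=\nu_{\gamma,\theta}$.
\begin{itemize}
\item[\textup{(i)}] If $\theta<\theta_*(\gamma)$, there are positive functions $q_a$, indexed by $a$ in a disc around $0\in\C$, with $q_0=1$ and $\|q_a-1\|=O(|a|)$, such that the measures $q_a\nu\in\Lcr$ are pairwise inequivalent and all have the same search cost distribution.
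\item[\textup{(ii)}] If $\theta>\theta_*(\gamma)$, there is $\varepsilon\in(0,1)$ with the following property. If $\|q-1\|\le\varepsilon$ and $q\nu$ has the same search cost distribution as $\nu$, then $q=1$ almost everywhere.
\item[\textup{(iii)}] There is an absolute constant $C$ such that $1-C\sqrt\gamma\le\theta_*(\gamma)\le(1-2\gamma)^+$.
\end{itemize}
\end{thm}

The idea is that $w\star\edr^{-s\,\cdot}=\hat w(s)\edr^{-s\,\cdot}$. A zero of $\hat w$ therefore gives an exponential that can be added to $g$ at no first-order cost, once the change in $w$ has been compensated. The position of the zero decides whether the result is still a profile.

To make this precise we need three lemmas. Write $\Sigma_\alpha=\{z\ne0:|\arg z|<\alpha\}$. In the lemmas $\varepsilon$ is sufficiently small, and the implied constants depend only on the fixed parameters. The first two are standard, and we include their short proofs.

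\begin{lem}\label{lem:inverse}
Fix $0<b'<b$. Let $\eta$ be analytic on $|\Im z|<b$ and real on $\R$, with $|\eta|\le\varepsilon$. Then $z+\eta(z)$ is an increasing bijection of $\R$. Its inverse extends analytically to $|\Im z|<b'$ as $z+\eta^*(z)$, where $|\eta^*|+|(\eta^*)'|=O(\varepsilon)$.
\end{lem}

\begin{proof}
Let $d=(b-b')/3$ and $\varepsilon\le d/2$. Cauchy's estimate gives $|\eta'|\le1/2$ on $|\Im z|<b-d$. For $|\Im z|<b-2d$, the map $y\mapsto-\eta(z+y)$ is then a contraction of the disc $|y|\le\varepsilon$. Its fixed point $\eta^*(z)$ is a uniform limit of analytic iterates. Cauchy's estimate bounds its derivative.
\end{proof}

\begin{lem}\label{lem:laplace}
Fix $\sigma\in[0,1)$ and $\phi\in(\pi/2,\pi)$. Let $F$ be analytic on $\Sigma_\phi$ and real on $(0,\infty)$, with $|x^{1-\sigma}F(x)-1|\le\varepsilon$. Then there is a real function $q$ with $\|q-1\|=O(\varepsilon)$ and
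\[
F(x)=\frac1{\Gamma(1-\sigma)}\int_0^\infty\edr^{-xy}y^{-\sigma}q(y)\,\ddr y,\qquad x>0 .
\]
\end{lem}

\begin{proof}
Put $D(x)=F(x)-x^{\sigma-1}$ and fix $\phi'\in(\pi/2,\phi)$. Consider the contour, oriented upwards, made of the rays $\arg x=\pm\phi'$, $|x|\ge\varrho$, and the arc of radius $\varrho$ that joins them in $\Sigma_\phi$. The integral $d(y)=(2\pi i)^{-1}\int\edr^{xy}D(x)\,\ddr x$ along this contour is real and does not depend on $\varrho$. Taking $\varrho=1/y$ gives $|d(y)|=O(\varepsilon y^{-\sigma})$. For $x_0>0$, take $\varrho<x_0$. Fubini's theorem and Cauchy's formula give
\[
\int_0^\infty\edr^{-x_0y}d(y)\,\ddr y=\frac1{2\pi i}\int\frac{D(x)}{x_0-x}\,\ddr x=D(x_0).
\]
So $q(y)=1+\Gamma(1-\sigma)y^\sigma d(y)$ has the required properties.
\end{proof}

Put $\beta=1/\gamma-1$ and $c=\theta/\gamma$. The Laplace exponent of $\nu=\nu_{\gamma,\theta}$ is $c[(1+x)^\gamma-1]$, and its profile is
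\begin{equation}\label{eq:gg}
g(u)=G(c+u)=\int_0^\infty\edr^{-su}\mu(\ddr s),\qquad G(v)=\theta\Big(\frac vc\Big)^{-\beta},\qquad\mu(\ddr s)=\frac{\theta c^\beta}{\Gamma(\beta)}s^{\beta-1}\edr^{-cs}\,\ddr s .
\end{equation}
The next lemma relates perturbations of $\nu$ to perturbations of $G$. The critical angle is $\pi\gamma/2$ in both directions, which is why the threshold is exact.

\begin{lem}\label{lem:transfer}
\textup{(i)} Fix $\alpha\in(\pi\gamma/2,\pi/2)$. Let $\tilde G$ be analytic on $\Sigma_\alpha$ and real on $(0,\infty)$, with $|\tilde G/G-1|\le\varepsilon$. Then $\tilde G(c+\cdot)$ is proportional to the profile of a measure $q\nu$ with $\|q-1\|=O(\varepsilon)$.

\textup{(ii)} Fix $\alpha\in(0,\pi\gamma/2)$. If $\|q-1\|\le\varepsilon$, then the profile $\tilde g$ of $q\nu$ extends analytically to $-c/2+\Sigma_\alpha$, and $\tilde g/g=1+O(\varepsilon)$ there.
\end{lem}

\begin{proof}
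(i) Choose $\phi\in(\pi/2,\pi)$ with $\gamma\phi<\alpha$. Integration along segments gives
\[
X(v):=\int_0^v\frac{\ddr t}{\tilde G(t)}=(v/c)^{1/\gamma}(1+O(\varepsilon)),\qquad v\in\Sigma_\alpha .
\]
Apply Lemma \ref{lem:inverse} to $z+\eta(z)=\gamma\log X(c\edr^z)$. The inverse of $X$ on $(0,\infty)$ extends to $\Sigma_\phi$ as $\Psi(x)=cx^\gamma\exp\eta^*(\gamma\log x)$, and $\Psi'(x)=\theta x^{\gamma-1}(1+O(\varepsilon))$ there. By Lemma \ref{lem:laplace}, $\Psi'$ is the Laplace transform of $\theta y^{-\gamma}\bar q(y)/\Gamma(1-\gamma)$, where $\bar q=1+O(\varepsilon)$.

Let $x_0=X(c)=1+O(\varepsilon)$. Then $\Psi(x_0(1+x))-c$ vanishes at $x=0$. By differentiation, it is the Laplace exponent of $q\nu$ with $q(y)=x_0^\gamma\bar q(y/x_0)$. Its profile is $x_0\tilde G(c+\cdot)$.

(ii) Choose $\phi<\pi/2$ with $\gamma\phi>\alpha$, and let $\Psi$ be the Laplace exponent of $\edr^yq(y)\,\nu(\ddr y)$. Then $|\Psi'(x)-\theta x^{\gamma-1}|\le\varepsilon\theta(\Re x)^{\gamma-1}$ for $\Re x>0$. On $\Sigma_\phi$ we thus have $\Psi'(x)=\theta x^{\gamma-1}(1+O(\varepsilon))$ and $\Psi(x)=cx^\gamma(1+O(\varepsilon))$.

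Apply Lemma \ref{lem:inverse} to $z+\eta(z)=\log(\Psi(\edr^{z/\gamma})/c)$. It shows that $\Psi^{-1}$ extends to an analytic map from $\Sigma_\alpha$ into $\Sigma_\phi$, with $\Psi^{-1}(v)=(v/c)^{1/\gamma}(1+O(\varepsilon))$. Hence $\tilde G=\Psi'\circ\Psi^{-1}$ equals $G\cdot(1+O(\varepsilon))$ on $\Sigma_\alpha$. The Laplace exponent of $q\nu$ is $\Psi(1+x)-\Psi(1)$, so $\tilde g(u)=\tilde G(\Psi(1)+u)$. The claim follows because $\Psi(1)=c+O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gg}]
The weight is $w(u)=\theta^{-1}\edr^{-u}(1+u/c)^\beta$. Its Laplace transform is analytic on $\Re s>-1$, and
\begin{equation}\label{eq:whatgg}
\gamma\,\hat w(s)=\int_0^\infty\edr^{-zv}(1+v)^\beta\,\ddr v=\edr^zz^{-1/\gamma}\,\Gamma(1/\gamma,z),\qquad z=c(1+s).
\end{equation}
The zeros of $\hat w$ are not real. They are simple, since $\partial_z\Gamma(1/\gamma,z)=-z^\beta\edr^{-z}\ne0$. Moreover,
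\begin{equation}\label{eq:sector}
|\arg s|<\frac{\pi(1-\gamma)}2\quad\Longleftrightarrow\quad\theta<\gamma\Big(\Re z-|\Im z|\tan\frac{\pi\gamma}2\Big),
\end{equation}
and the same holds with both inequalities weak.

Let $\Bcr$ be the Banach algebra of bounded continuous real functions on $[0,\infty)$. For $r\in\Bcr$ with $\|r-1\|<1/2$, the weight associated with $rg$ is $w_r=w/r$. Define
\[
m_r(s)=\frac{\hat w(s)}{\hat w_r(s)}\quad(s>0),\qquad A_r(u)=\int_0^\infty\edr^{-su}m_r(s)\,\mu(\ddr s).
\]
Then $\|m_r-1\|\le\|r-1\|$, because $1/m_r(s)$ is an average of $1/r$. By construction,
\begin{equation}\label{eq:Ar}
(w_r\star A_r)(\lambda)=\int_0^\infty\edr^{-s\lambda}\hat w(s)\,\mu(\ddr s)=T(\lambda),\qquad\lambda\ge0,
\end{equation}
where $T$ is the function \eqref{eq:T} for $\nu$.

\medskip\noindent\emph{Proof of \textup{(i)}.} By \eqref{eq:sector}, $\hat w$ has a zero $\zeta$ with $|\arg\zeta|<\pi(1-\gamma)/2$. This zero is simple. The implicit function theorem therefore gives a zero $\zeta(r)$ of $\hat w_r$ that depends smoothly on $r$ near $1$, with $\zeta(1)=\zeta$. For small $a\in\C$ we shall solve
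\begin{equation}\label{eq:fixed}
r(u)g(u)=A_r(u)+f_{a,r}(u),\qquad\text{where }f_{a,r}(u)=\Re\big(a\,\edr^{-\zeta(r)u}\big).
\end{equation}
Note that $w_r\star f_{a,r}=0$. Also, $(a,r)\mapsto f_{a,r}/g$ is smooth with values in $\Bcr$, since $\Re\zeta>0$ and $1/g$ grows polynomially.

The map $r\mapsto A_r/g$ is a composition of two pointwise inversions and two averaging operators, so it is smooth with values in $\Bcr$. It fixes $1$, and its derivative there is the Markov operator
\[
Kh(u)=\int_0^\infty\frac{\edr^{-su}\mu(\ddr s)}{g(u)}\int_0^\infty h(v)\,\frac{\edr^{-sv}w(v)}{\hat w(s)}\,\ddr v .
\]
Write $\langle h\rangle=\int_0^\infty h(u)\edr^{-u}\,\ddr u$. Fubini's theorem gives $\langle Kh\rangle=\langle h\rangle$.

The outer integral in $K$ is taken against the gamma law with shape $\beta$ and rate $c+u$. The mass of $(0,1]$ under this law is bounded below, uniformly in $u\ge0$. For $s\le1$ the inner density is at least $\edr^{-v}w(v)/\hat w(0)$. Thus $K$ satisfies Doeblin's condition, and it contracts the oscillation $\sup h-\inf h$ by a fixed factor smaller than one. On $\Bcr_0=\{h\in\Bcr:\langle h\rangle=0\}$ the oscillation is an equivalent norm. Hence $I-K$ is invertible on $\Bcr_0$.

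Apply the projection $h\mapsto h-\langle h\rangle$ to $r-A_r/g-f_{a,r}/g$, and regard the result as a function of $r\in1+\Bcr_0$ and $a$. It vanishes at $(1,0)$, where its derivative in $r$ is $I-K$. By the implicit function theorem, it vanishes at some $r=r_a\in1+\Bcr_0$ with $\|r_a-1\|=O(|a|)$. In other words,
\[
rg=A_r+f_{a,r}+bg
\]
for some constant $b$. Integrate this identity against $w_r$. The left side gives $1$. By \eqref{eq:Ar} at $\lambda=0$, the right side gives $1+0+b\langle1/r\rangle$. So $b=0$ and \eqref{eq:fixed} holds. Consequently $w_r\star(rg)=T$.

Next we show that $rg$ is a profile. Choose $\alpha>\pi\gamma/2$ with $\alpha+|\arg\zeta|<\pi/2$. By \eqref{eq:fixed}, $rg=\tilde G(c+\cdot)$, where
\[
\tilde G(v)=\frac{\theta c^\beta}{\Gamma(\beta)}\int_0^\infty\edr^{-sv}s^{\beta-1}m_r(s)\,\ddr s+\frac a2\,\edr^{-\zeta(r)(v-c)}+\frac{\bar a}2\,\edr^{-\overline{\zeta(r)}(v-c)} .
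\]
On $\Sigma_\alpha$ the first term differs from $G(v)$ by at most $\|r-1\|\,G(\Re v)=O(|a|)\,|G(v)|$. For small $a$ the other two terms are $O(|a|\edr^{-\delta|v|})$ with a fixed $\delta>0$, and so they are also $O(|a|)\,|G(v)|$. By Lemma \ref{lem:transfer}(i), $r_ag$ is proportional to the profile of a measure $q_a\nu$ with $\|q_a-1\|=O(|a|)$. By Lemma \ref{lem:T}, this measure has the same search cost distribution as $\nu$.

Suppose that $q_a\nu$ and $q_{a'}\nu$ are equivalent. Then $r_a$ and $r_{a'}$ are proportional. Both lie in $1+\Bcr_0$, so they equal a common function $r$. Now \eqref{eq:fixed} gives $f_{a,r}=f_{a',r}$. Since $\zeta(r)$ is not real, $a=a'$.

\medskip\noindent\emph{Proof of \textup{(ii)}.} Since $w'$ is integrable, $s\hat w(s)\to w(0)>0$ as $s\to\infty$ in $\Re s\ge0$. So $\hat w$ has finitely many zeros in this half-plane. By \eqref{eq:sector}, none of them has $|\arg s|\le\pi(1-\gamma)/2$. Hence there are $\alpha_0\in(0,\pi\gamma/2)$ and $\delta>0$ such that
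\[
|\hat w(s)|\ge\frac{2\delta}{1+|s|}\quad\text{on }\Delta=\{0\}\cup\{|\arg s|\le\pi/2-\alpha_0\}.
\]
Fix $\alpha\in(\alpha_0,\pi\gamma/2)$. Let $q$ be as in the statement, and let $\tilde g=rg$ be the profile of $q\nu$. Lemma \ref{lem:transfer}(ii) gives $\|r-1\|=O(\varepsilon)$, so $|\hat w_r(s)-\hat w(s)|=O(\varepsilon)\,\hat w(\Re s)$. On $\Delta$ we have $\Re s\ge|s|\sin\alpha_0$. Therefore, for small $\varepsilon$,
\begin{equation}\label{eq:lower}
|\hat w_r(s)|\ge\frac{\delta}{1+|s|},\qquad s\in\Delta .
\end{equation}

The function $f=\tilde g-A_r$ is bounded and analytic on $-c/2+\Sigma_\alpha$. By assumption and \eqref{eq:Ar}, $w_r\star f=0$. We claim that $f=0$.

For $\Re s<0$ let $F(s)=\int_0^\infty\edr^{su}f(u)\,\ddr u$. Rotating the ray of integration to $\arg u=\pm\alpha$ continues $F$ to the half-planes $\Re(s\edr^{\pm i\alpha})<0$, where $|F(s)|\le\sup|f|/|\Re(s\edr^{\pm i\alpha})|$. So $F$ is analytic on $\{s\ne0:|\arg s|>\pi/2-\alpha\}$, and $F(s)=O(1/|s|)$ outside $\Delta$. For $-1<\Re s<0$, Fubini's theorem gives
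\begin{gather*}
0=\int_0^\infty\edr^{s\lambda}(w_r\star f)(\lambda)\,\ddr\lambda=F(s)\hat w_r(s)-N(s),\\
N(s)=\int_0^\infty w_r(v)\int_0^v\edr^{-s(v-u)}f(u)\,\ddr u\,\ddr v .
\end{gather*}
The function $N$ is analytic on $\Re s>-1$. For $\Re s\ge0$ the inner integral is at most $\sup|f|\cdot\min\{v,1/\Re s\}$ in modulus, so $N(s)=O(1/(1+|s|))$ on $\Delta$.

The identity $F\hat w_r=N$ persists on the connected set $\{s\ne0:\Re s>-1,\ |\arg s|>\pi/2-\alpha\}$. By \eqref{eq:lower}, $N/\hat w_r$ continues $F$ analytically to a neighbourhood of $\Delta$, and it is bounded on $\Delta$. Thus $F$ is a bounded entire function that tends to zero along the negative axis. By Liouville's theorem $F=0$, which proves the claim.

It follows that $\tilde g=A_r$ is completely monotone. So is $g$, and Theorem \ref{thm:exist} shows that $q\nu$ is equivalent to $\nu$. This means that $q(y)=\kappa^\gamma\edr^{(1-1/\kappa)y}$ almost everywhere, for some $\kappa>0$. Since $\|q-1\|<1$, we must have $\kappa=1$.

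\medskip\noindent\emph{Proof of \textup{(iii)}.} The upper bound follows from (i) and Corollary \ref{cor:gg}. For the lower bound we use the scaling that \cite{nr} applied to the partial sums of the exponential series. With $z=\beta+t\sqrt\beta$,
\[
\sqrt\beta\int_0^\infty\edr^{-zv}(1+v)^\beta\,\ddr v=\int_0^\infty\exp\Big(-ty-\int_0^y\frac{x\,\ddr x}{1+x/\sqrt\beta}\Big)\ddr y .
\]
The inner integral increases with $\beta$, and for fixed $\beta$ it grows like $\sqrt\beta\,y$. By dominated convergence, as $\beta\to\infty$ the right side converges to $Q(t)=\int_0^\infty\edr^{-ty-y^2/2}\,\ddr y$, locally uniformly in $t\in\C$.

The function $Q$ is entire of order at most two. If it had no zero, it would be the exponential of a polynomial, by Hadamard's theorem. This is incompatible with $Q(t)\sim1/t$ as $t\to+\infty$. So $Q$ has a zero. By Hurwitz's theorem and \eqref{eq:whatgg}, for all small $\gamma$ the function $\Gamma(1/\gamma,\cdot)$ has a zero $z=\beta+O(\sqrt\beta)$. Inserting it in \eqref{eq:star} gives $\theta_*(\gamma)\ge1-C\sqrt\gamma$. Enlarging $C$ covers the remaining values of $\gamma$.
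\end{proof}

\begin{cor}\label{cor:sharp}
For every $\kappa>1$ there is a non-identifiable $\nu\in\Lcr$ with $-\psi''\le\kappa(\psi')^2$ on $(0,\infty)$.
\end{cor}

\begin{proof}
For $\nu_{\gamma,\theta}$ we have $-\psi''/(\psi')^2\le(1-\gamma)/\theta$. Take $\theta=1/\kappa$, and $\gamma$ so small that $\theta_*(\gamma)>\theta$.
\end{proof}

\section{The Dirichlet process and the Pitman--Yor process}

The profile of $\nu_{0,\theta}$ is $\theta\edr^{-u/\theta}$. Hence $T(\lambda)=\edr^{-\lambda/\theta}$, and the search cost is geometric with mean $\theta$. Here $\hat w$ has no zeros, so the construction of Section 4 does not apply. We use instead a perturbation that creates the zero it needs.

\begin{thm}\label{thm:dir}
There is $\theta_c\in(0,1]$ such that $\nu_{0,\theta}$ is identifiable for every $\theta>\theta_c$ and is not identifiable for any $0<\theta<\theta_c$. In particular, some normalized subordinators other than the Dirichlet process have an exactly geometric search cost.
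\end{thm}

\begin{proof}
We first find $a\in\C$ with $0<|a|<1$ such that $P(u)=1+\Re(a\edr^{iu})$ satisfies
\begin{equation}\label{eq:orth}
\int_0^\infty\frac{\edr^{iu}}{P(u)}\,\edr^{-u}\,\ddr u=0 .
\end{equation}
As in the dual problem of empirical likelihood \citep{owen}, this is the equation for a critical point of
\[
L(a)=\int_0^\infty\edr^{-u}\log\big(1+\Re(a\edr^{iu})\big)\,\ddr u .
\]
The function $L$ is concave and upper semicontinuous on the closed unit disc, so it has a maximum. If $|a|=1$, then $1+\Re(a\edr^{iu})$ has double zeros. By Fatou's lemma,
\[
t\,\frac{\ddr}{\ddr t}L(ta)=1-\int_0^\infty\frac{\edr^{-u}\,\ddr u}{1+t\Re(a\edr^{iu})}\longrightarrow-\infty\qquad\text{as }t\uparrow1 .
\]
By concavity the maximum is therefore attained in the open disc, and \eqref{eq:orth} holds there. The maximizer is not $0$, since the integral in \eqref{eq:orth} equals $1/(1-i)$ when $a=0$.

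Put $\tilde g(u)=\edr^{-u/\theta}P(u)$. The difference $P(u+\lambda)-P(u)$ is a linear combination of $\cos u$ and $\sin u$. So \eqref{eq:orth} gives
\begin{equation}\label{eq:geo}
\int_0^\infty\edr^{-u}\,\frac{\tilde g(u+\lambda)}{\tilde g(u)}\,\ddr u=\edr^{-\lambda/\theta},\qquad\lambda\ge0 .
\end{equation}
We show that $\tilde g$ is a profile when $\theta$ is small. For $u\in\R$ let
\[
X(u)=\int_{-\infty}^u\frac{\ddr v}{\tilde g(v)}=\theta\edr^{u/\theta}M(u),\qquad M(u)=\int_0^\infty\frac{\edr^{-y}\,\ddr y}{P(u-\theta y)} .
\]
Choose $b>0$ with $|a|\cosh b<1$. On the strip $|\Im u|<b$, the analytic extension of $P$ satisfies $|P-1|\le|a|\cosh b$. So $1/P$, and with it $M$, takes values in a closed disc of the open right half-plane that does not depend on $\theta$. Hence $\theta\log(X(u)/\theta)=u+\eta(u)$, where $\eta=\theta\log M=O(\theta)$ on the strip.

By Lemma \ref{lem:inverse}, the inverse of $X$ is $\Psi(x)=z+\eta^*(z)$ with $z=\theta\log(x/\theta)$. For small $\theta$ it is analytic on $\Sigma_{3\pi/4}$, where $\Psi'(x)=\theta x^{-1}(1+O(\theta))$. By Lemma \ref{lem:laplace} with $\sigma=0$, $\Psi'$ is the Laplace transform of $\theta q$ with $q=1+O(\theta)>0$. Therefore $\Psi(X(0)+x)$ is the Laplace exponent of
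\[
\theta\,y^{-1}\edr^{-X(0)y}q(y)\,\ddr y\in\Lcr,
\]
and its profile is $\tilde g$. Since $P$ is not constant, \eqref{eq:geo} shows that $\nu_{0,\theta}$ is not identifiable.

Now suppose that $\nu_{0,\theta_1}$ is not identifiable. Then there is a profile, not proportional to $\edr^{-u/\theta_1}$, with $T(\lambda)=\edr^{-\lambda/\theta_1}$. Given $\theta<\theta_1$, multiply it by $\edr^{-\delta u}$, where $\delta=1/\theta-1/\theta_1$. By Lemma \ref{lem:profile}(ii) the product is a profile. It is not proportional to $\edr^{-u/\theta}$, and by \eqref{eq:T} it has $T(\lambda)=\edr^{-\lambda/\theta}$. So the non-identifiable values of $\theta$ form a non-empty interval starting at zero. Its right endpoint $\theta_c$ is at most $1$ by Corollary \ref{cor:gg}.
\end{proof}

\cite{kll} treat the Pitman--Yor process by mixing generalized gamma processes over a random mass. As far as the search cost is concerned, a single subordinator always suffices.

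\begin{cor}\label{cor:py}
For every $\gamma\in(0,1)$ and $\vartheta>-\gamma$, there is $\nu\in\Lcr$ with the same search cost distribution, and hence the same expected size-biased weights, as the Pitman--Yor process with parameters $(\gamma,\vartheta)$.
\end{cor}

\begin{proof}
In size-biased order, the stick-breaking fractions of this process are independent, and the $i$-th has the Beta$(1-\gamma,\vartheta+i\gamma)$ law \citep{py}. Hence
\[
\P[S\ge k]=\prod_{i=1}^k\frac{\vartheta+i\gamma}{\vartheta+1+(i-1)\gamma}=\E[B^k],
\]
where $B$ has the Beta$(\vartheta/\gamma+1,\,1/\gamma-1)$ law. Apply Theorem \ref{thm:exist}.
\end{proof}

\medskip
\noindent{\bf Remark.} If $\gamma=1/(n+1)$ with $n$ a positive integer, the zeros in \eqref{eq:star} are those of $\sum_{m=0}^nz^m/m!$. The same polynomials, evaluated at $z=\theta/\gamma$, appear in the moment formula of \cite{kll}. The degree $n=1/\gamma-1$ that governs local identifiability is the order at which the moments of $S$ become infinite.

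Some cases are not settled here. For $\theta_*(\gamma)<\theta<1-2\gamma$ we have proved only local identifiability. We have not treated the boundary $\theta=\theta_*(\gamma)$ outside the range of Corollary \ref{cor:gg}, nor the stable process with $\gamma<1/2$, and we have not found the value of $\theta_c$. All our results concern the distribution averaged over the request probabilities. They do not decide whether a fixed probability vector is determined by its own search cost distribution.

\end{document}
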